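# Lipschitz-constrained diffusion models compute perturbed ensembles without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molinaro et al. showed that an $L$-Lipschitz denoiser, trained on the output of a deterministic fluid solver, approximates the optimal denoiser of the statistical limit with squared error $O(LW_1)$. Their estimate assumes that the limiting denoiser is itself $L$-Lipschitz. We remove this assumption, and then the need for a statistical limit. We prove that every constrained denoiser is exactly a conditional expectation given a slightly perturbed observation. This gives a stability estimate for arbitrary bounded targets that contains the original one. We also prove that, for any solver and most $L$, generated samples coincide with noisy solver outputs at nearby inputs. The exceptional values of $L$ have logarithmic measure bounded independently of the dimensions and of the solver's sensitivity. A solvable toy model shows that our bound on the integrated sampling error is optimal up to an absolute constant.

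## 1 Introduction

Turbulent flows amplify small changes of their initial data. One therefore computes their statistics, usually by running a solver $\mathcal S^\Delta$ of resolution $\Delta$ on many perturbed inputs. Even when these solvers do not converge as $\Delta\to0$, the joint laws $\mu^\Delta$ of output and input may converge to a statistical limit $\mu$ [1, 2].

Molinaro et al. [1] found that a conditional diffusion model reproduces such ensembles, although it sees only one output per input during training. They attribute this to the limited sensitivity of neural networks, modelled by a Lipschitz bound $L$. Their main proposition states that, *if the optimal denoiser of $\mu$ is $L$-Lipschitz*, then the constrained denoiser trained on $\mu^\Delta$ approximates it with mean square error

$$\mathcal E\le C\,L\,W_1(\mu^\Delta,\mu).\tag{1}$$

This leaves three questions open.

- **Is the Lipschitz assumption on the limit needed?** It is identified in [1] as the key assumption, and as one that present tools cannot verify for fluids. It already fails at small noise for outputs taking two values.
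- **What is learned when $LW_1$ is large, or when no limit exists?** A formal argument in [1] predicts the law of $\mathcal S^\Delta(x+\delta x)$ for a small random $\delta x$. This is proved there for two toy models.
- **What does the model generate?** Estimate (1) concerns the denoiser only.

We answer these questions in the same model of constrained training. Theorems 3.1 and 3.2 characterize the constrained denoiser and extend (1) to all bounded targets. Theorem 3.3 proves the predicted ensemble law for arbitrary solvers, on average over $\log L$. Theorem 3.4 gives a dimension-free guarantee for the samples. Proposition 3.6 shows that this guarantee is sharp, and that some values of $L$ must be excluded.

## 2 Problem formulation and setup

**Data.** Outputs lie in $\mathbb R^d$ and inputs in a separable Hilbert space $\mathcal X$. The product carries its Hilbert norm. Let $\mathcal P_M$ be the set of laws of pairs $(U,X)$ with $|U|\le M$ and $\mathbb E|X|^2<\infty$. The training law is any $\nu\in\mathcal P_M$. The main example is $\nu=\mu^\Delta$, for which $U=\mathcal S^\Delta(X)$. Throughout, $G$ is an independent standard Gaussian vector in $\mathbb R^d$.

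**Denoisers.** For $(U,X)\sim\mu\in\mathcal P_M$, let $Z=(U+\sigma G,X)$ have law $\mu_\sigma$. The denoising loss is

$$\mathcal J_\mu(D,\sigma)=\mathbb E|D(Z)-U|^2 .$$

Its minimizer is $D^\mu(z,\sigma)=\mathbb E[U\mid Z=z]$, with loss $J_\mu(\infty,\sigma)$. Following [1], we model training as minimization over $L$-Lipschitz maps $\mathbb R^d\times\mathcal X\to\mathbb R^d$, separately for each $\sigma$. We write $D^\mu_L$ for a minimizer with $|D_L^\mu|\le M$, and $J_\mu(L,\sigma)$ for its loss. Existence is checked in Section 5.1. We omit $\sigma$ when it is fixed. The error in (1) is

$$\mathcal E(\nu,\mu;L,\sigma)=\int|D_L^\nu-D^\mu|^2\,d\mu_\sigma .$$

**Sampling.** Fix a terminal noise level $0<\tau\le M$ and put $T=\tau^{-2}$. In the time variable $t=\sigma^{-2}$, the reverse SDE started from infinite noise takes the form [3]

$$d\hat Y_t=D_L^\nu(\hat Y_t/t,X,t^{-1/2})\,dt+dB_t,\qquad \hat Y_0=0.\tag{2}$$

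Here $X$ follows the input marginal of $\nu$. The drift is bounded, so a weak solution exists and is unique in law. The generated sample is $\hat V=\hat Y_T/T$.

We compare it with the data through the *shadowing error*

$$\delta(L)=\min\ \mathbb E\min\Big\{1,\ \mathbf 1_{\{\hat V\ne U'+\tau G'\}}+\frac L\tau|X-X'|\Big\}.\tag{3}$$

The outer minimum is over couplings of $(\hat V,X)$ with $(U',X',G')\sim\nu\otimes\mathcal N(0,\mathrm{Id})$. It is attained because the cost is lower semicontinuous.

For solver data, $\delta(L)\le\eta^2<1$ implies that, with probability at least $1-\eta$,

$$\hat V=\mathcal S^\Delta(X')+\tau G'\qquad\text{and}\qquad|X-X'|\le\eta\tau/L .$$

Moreover, the perturbed input $X'$ has exactly the correct law.

## 3 Theory

We state the results here and prove them in Section 5.

### 3.1 Main results

**Characterization of Constrained Denoisers.** The unconstrained denoiser is a conditional expectation. So is the constrained one.

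**Theorem 3.1.** *Let $(U,X)\sim\nu\in\mathcal P_M$, let $L,\sigma>0$, and put $Z=(U+\sigma G,X)$ and $f=D_L^\nu$. There is a random variable $Z'$, conditionally independent of $U$ given $Z$, such that $(Z,Z')$ and $(Z',Z)$ have the same law and*

$$f(Z')=\mathbb E[U\mid Z'],\qquad L^2\,\mathbb E|Z-Z'|^2\le2\,\mathbb E\langle U-f(Z),f(Z)\rangle\le\frac{M^2}2 .\tag{4}$$

*The same holds for $Z=X$, with $f$ the $L$-Lipschitz least squares predictor $\Psi_L$ of $U$ from $X$.*

The last statement makes the regression to the mean described in [1] an identity. For every solver and every $L$,

$$\Psi_L(X)=\mathbb E[\mathcal S^\Delta(X')\mid X],\qquad \mathbb E|X-X'|^2\le \frac{M^2}{2L^2}.$$

The order $M^2/L^2$ is optimal. For a uniform sign $s$, take $U=Ms$ and $X=2Ms/(3L)$. Then $\Psi_L(X)=2U/3$, so $X'=-X$ with probability $1/6$, and $\mathbb E|X-X'|^2=8M^2/(27L^2)$.

**Stability without a Lipschitz Target.** Define the *mean Lipschitz defect*

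$$\omega_\mu(L,\sigma)=\frac12\sup\ \mathbb E\Big[|D^\mu(Z)-D^\mu(Z')|^2-L^2|Z-Z'|^2\Big]\ge0,$$

where the supremum is over all couplings of $\mu_\sigma$ with itself.

**Theorem 3.2.** *For all $\mu,\nu\in\mathcal P_M$ and $L,\sigma>0$,*

$$\tfrac14\,\omega_\mu(\sqrt2L,\sigma)\ \le\ \mathcal E(\nu,\mu;L,\sigma)\ \le\ \omega_\mu(L,\sigma)+8M(L+1)\,W_1(\nu,\mu).\tag{5}$$

*For every $\mu\in\mathcal P_M$, we have $\sup_{\sigma>0}\omega_\mu(L,\sigma)\to0$ as $L\to\infty$. In particular, if $L_\Delta\to\infty$ and $L_\Delta W_1(\mu^\Delta,\mu)\to0$, then*

$$\sup_{\sigma>0}\mathcal E(\mu^\Delta,\mu;L_\Delta,\sigma)\to0 .$$

If $D^\mu$ is $L$-Lipschitz, then $\omega_\mu=0$ and we recover (1). If it is $L$-Lipschitz only on a set $A$, then $\omega_\mu\le4M^2\mu_\sigma(A^c)$, which gives the localized variant of (1) proved in [1]. The lower bound shows that the defect term is necessary. The constants do not depend on the dimensions or on $\sigma$.

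**Ensembles Replace the Statistical Limit.** Let $\mathcal X=\mathbb R^k$. Let $\nu_r$ be the law of $(U,X+r\xi)$, where $\xi$ is independent and uniform on the unit ball. Its conditional law at an input $x$ is

$$\nu_r(\,\cdot\mid x)=\mathrm{Law}\big(U\ \big|\ |X-x|\le r\big).$$

For solver data, this is the ensemble obtained by perturbing $x$ within radius $r$.

**Theorem 3.3.** *Let $\nu\in\mathcal P_M$ and $L_0,N\ge1$, and put $r(L)=M/(NL)$. For every $\sigma>0$,*

$$\frac1N\int_{L_0}^{e^NL_0}\mathcal E(\nu,\nu_{r(L)};L,\sigma)\,\frac{dL}L\ \le\ M^2\,\frac{5+\log\big((d+\sqrt k)N\big)}N .$$

No regularity of the solver is used. The ensemble $\nu_{r(L)}$ does not depend on $\sigma$, so the bound can be averaged over any distribution of noise levels.

**Generated Samples are Shadowed by the Solver.** Allowing the perturbation to adapt to the data, as in (3), removes the dimensions altogether. Let $I_\tau$ be the mutual information between $U$ and $U+\tau G$. If $\lambda_j$ are the eigenvalues of the covariance of $U$, then the Gaussian entropy bound gives

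$$I_\tau\le\frac12\sum_j\log\Big(1+\frac{\lambda_j}{\tau^2}\Big)\le\frac{M^2}{2\tau^2}.$$

**Theorem 3.4.** *Let $\nu\in\mathcal P_M$ and $0<\tau\le M$.*

*(i) The shadowing error satisfies*

$$\int_1^\infty\delta(L)^2\,\frac{dL}L\ \le\ (1+I_\tau)\Big(13+3\log\frac M\tau\Big).\tag{6}$$

*(ii) Let $L\ge2$ and $0<\varepsilon\le1$. If some $\mu\in\mathcal P_M$ satisfies*

$$\sup_{\sigma>0}\omega_\mu(L/2,\sigma)+8M(L+1)W_1(\nu,\mu)\le\varepsilon M^2,$$

*then $\delta(L)\le10^4(M/\tau)^4\,\varepsilon\log(e/\varepsilon)$.*

By (i), the set of $\log L\ge 0$ with $\delta(L)>\eta$ has measure bounded in terms of $\eta$ and $M/\tau$ alone. If $\mathrm{Lip}(\mathcal S^\Delta)\to\infty$, it occupies a vanishing fraction of $[0,\log\mathrm{Lip}(\mathcal S^\Delta)]$. This is the range in which the model is less sensitive than the solver.

Part (ii) applies to each individual $L$. With Theorem 3.2, it shows that exceptional values avoid the window $1\ll L\ll1/W_1(\mu^\Delta,\mu)$ whenever a limit exists. If $D^\mu$ is $L/2$-Lipschitz, the error is linear in $LW_1$ up to a logarithm.

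**Corollary 3.5.** *Suppose also that $|X|\le M$, let $L\ge1$, and let $\hat U=D_L^\nu(\hat V,X,\tau)$ be the sample after a final denoising step. For every $\mu\in\mathcal P_M$,*

$$W_1\big(\mathrm{Law}(\hat U,X),\mu\big)\le W_1(\nu,\mu)+4M\delta(L)+\Big(\sum_j\min\{\lambda_j,\tau^2\}\Big)^{1/2}.$$

In contrast with (1), the distance $W_1(\nu,\mu)$ is not multiplied by $L$.

### 3.2 Toy Model: Illustrating the Exceptional Sensitivities

We construct a solver that stores each bit of its output at a different input scale. Fix $n\ge1$, put $a=M/\sqrt n$, and assume $q:=a/(8\tau)>1$. For independent uniform signs $s_1,\dots,s_n$, set

$$U_j=as_j,\qquad X_j=\ell_js_j,\qquad \ell_j=\frac a{4L_0q^j}.\tag{7}$$

Then $U$ is a function of $X$, $|U|=M$, and $I_\tau\le n\log2$.

**Proposition 3.6.** *If $L_0$ is sufficiently large, then for every $L\in[L_0,L_0q^n]$,*

$$\delta(L)\ \ge\ \mathrm{TV}\big(\mathrm{Law}(\hat V),\mathrm{Law}(U+\tau G)\big)\ \ge\ \frac1{16}.$$

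*Consequently, if $M/\tau\ge8^4$ and $n\le M/\tau$, the integral in (6) is at least $2^{-10}\,n\log(M/\tau)$.*

Thus the product $(1+I_\tau)\log(M/\tau)$ in (6) cannot be improved. The failure occurs when the network only partly resolves a bit. The sampler may then choose the wrong sign, while the input pulls it toward the right one. It ends between the two values that the solver can produce.

## 4 Concluding remarks

Limited input sensitivity turns deterministic training data into a perturbed ensemble, with no regularity required of the solver or of its statistical limit. Only a bounded range of logarithmic scales can be exceptional.

Among later works, Armegioiu [4] propagates one-step errors of generative fluid solvers through rollouts and identifies their limits as statistical solutions. The training mismatch is an input to that analysis. Luo et al. [5] find the minimax cost of a Wasserstein shift for unconditional scores, and Wolf et al. [6] prove stability of optimal denoisers with respect to the prior. Those results benefit from noise in the observed variable. The conditioning variable receives no noise, and the conditional optimal denoiser is discontinuous in $W_1$, as the toy models of [1] show. We know of no earlier version of (4), (5) or (6).

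Our proofs use several existing ideas. The $W_1$ term in (5) comes from the argument of [1]. The resolvent in Theorem 3.1 follows Ball's use of Markov chains for Lipschitz extension [7], and the underlying finite regression problem appears in [8]. That loss minimization succeeds for all but a few model sizes was shown by Błasiok et al. [9] for multicalibration and by Cao and Vempala [10] for next-token prediction. Improving a generator with a distinguishing test appears in [11, 12]. Errors of diffusion models against test functions are studied in [13, 14]. To obtain (6), we add a dimension-free bound on the Lipschitz constant that such an improvement costs. Shadowing of deterministic neural surrogates is studied in [15], and generation between modes in [16].

As in [1], we assume exact minimization of the population loss over a Lipschitz class. We also use the continuous-time sampler. We make no claim about gradient descent or finite samples, or about optimality of the logarithm in Theorem 3.3. The averaged bounds may require a very wide range of $L$, which Proposition 3.6 shows to be unavoidable for (6).

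---

## Supplementary Information

## 5 Mathematical Derivation

### 5.1 Preliminaries

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into $\mathbb R^d$ extends to the whole space with the same constant. We also use Girsanov's formula and Pinsker's inequality. For path laws with bounded drifts $b,\tilde b$, unit noise and the same starting point, these give

$$2\,\mathrm{TV}(P_b,P_{\tilde b})^2\le\mathrm{KL}(P_b\|P_{\tilde b})=\tfrac12\,\mathbb E_{P_b}\!\int|b-\tilde b|^2dt.\tag{8}$$

**Existence.** Projection onto the ball of radius $M$ increases neither the loss nor the Lipschitz constant. Ball-valued $L$-Lipschitz maps form a compact metrizable space under pointwise convergence, so minimizers exist. A pointwise limit of minimizers for $(L_i,\sigma_i)\to(L,\sigma)$ is a minimizer for $(L,\sigma)$, by comparison with $(L_i/L)D_L^\mu$. We may therefore fix a measurable selection.

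If $F$ minimizes the loss over a convex class containing $D$, the Hilbert space projection inequality gives

$$\mathbb E|D(Z)-F(Z)|^2\le\mathcal J_\mu(D)-\mathcal J_\mu(F),\tag{9}$$

with equality for $F=D^\mu$. Hence $D^\mu_L$ is unique on $\mathbb R^d\times\operatorname{supp}X$, and depends continuously on $(L,\sigma)$ there.

**Properties of the Loss.** The function $L\mapsto J_\mu(L)$ is convex, nonincreasing and at most $M^2$. It tends to $J_\mu(\infty)$, because bounded Lipschitz maps are dense in $L^2(\mu_\sigma)$. The competitor $(y,x)\mapsto y$ gives $J_\mu(L,\sigma)\le d\sigma^2$ for $L\ge1$.

By Bayes' formula, $\nabla_yD^\mu(y,x)=\sigma^{-2}\operatorname{Cov}(U\mid Z=(y,x))$. Thus $D^\mu$ has a version that is bounded by $M$ and $M^2/\sigma^2$-Lipschitz in $y$ for every $x$.

If $D$ is $L$-Lipschitz and $|D|\le M$, then $(u,x)\mapsto|D(u+\sigma G,x)-u|^2$ is $4M(L+1)$-Lipschitz on $\{|u|\le M\}$. As in [1], it follows that

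$$|\mathcal J_\mu(D)-\mathcal J_\nu(D)|\le4M(L+1)W_1(\mu,\nu).\tag{10}$$

The same bound then holds for $|J_\mu(L)-J_\nu(L)|$.

Finally, let $g\ge0$ be nonincreasing and $A\ge1$. A change of variables on finite intervals gives

$$\int_{L_0}^\infty\big[g(L)-g(AL)\big]\frac{dL}L\le\int_{L_0}^{AL_0}g(L)\frac{dL}L\le g(L_0)\log A.\tag{11}$$

### 5.2 Proof of Theorem 3.1

We only use that $|U|\le M$ and that $Z$ is square integrable in a separable Hilbert space. The last inequality in (4) follows from $\langle u-v,v\rangle\le|u|^2/4$.

**Finite Support.** Let $Z$ take distinct values $z_i$ with probabilities $p_i>0$, and let $m_i=\mathbb E[U\mid Z=z_i]$. By Kirszbraun's theorem, the values $f_i=f(z_i)$ minimize $\sum_ip_i|m_i-f_i|^2$ subject to

$$|f_i-f_j|^2\le L^2|z_i-z_j|^2\qquad(i<j).$$

This convex problem is strictly feasible at $0$. It therefore has Lagrange multipliers $w_{ij}=w_{ji}\ge0$, vanishing on inactive constraints, such that

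$$m=f+Qf,\qquad (Qg)_i:=\frac1{p_i}\sum_jw_{ij}(g_i-g_j).$$

The operator $Q$ is self-adjoint in $L^2(p)$, with $\langle g,Qg\rangle_p=\sum_{i<j}w_{ij}|g_i-g_j|^2$. Also, $-Q$ generates a Markov chain. Hence

$$P=(\mathrm{Id}+Q)^{-1}=\int_0^\infty e^{-s}e^{-sQ}\,ds$$

is a stochastic matrix with $p_iP_{ij}=p_jP_{ji}$, and $f=Pm$.

Draw $Z'$ from $Z$ by one independent step of $P$. The pair is exchangeable, and $\mathbb E[U\mid Z'=z_j]=(Pm)_j=f_j$. Since $\mathrm{Id}-P=Q(\mathrm{Id}+Q)^{-1}\preceq Q$, complementary slackness gives

$$L^2\mathbb E|Z-Z'|^2=2L^2\langle z,(\mathrm{Id}-P)z\rangle_p\le2L^2\langle z,Qz\rangle_p=2\langle f,Qf\rangle_p=2\langle f,m-f\rangle_p .$$

This is (4).

**General Case.** Let $\rho$ be the law of $Z$ and $m(z)=\mathbb E[U\mid Z=z]$. Choose finitely valued $Z_n=\pi_n(Z)$ with $\epsilon_n=\|Z_n-Z\|_2\to0$. Let $f_n$ be an $L$-Lipschitz minimizer for $(U,Z_n)$. Then

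$$\|U-f_n(Z)\|_2\le\|U-f_n(Z_n)\|_2+L\epsilon_n\le\|U-f(Z)\|_2+2L\epsilon_n .$$

By (9), $f_n(Z)\to f(Z)$ in $L^2$, and so $f_n(Z_n)\to f(Z)$ in $L^2$.

Take $p$ and $P$ from the finite problem for $Z_n$. Let $\rho_i$ be $\rho$ conditioned on the $i$-th level set of $\pi_n$, and put

$$\gamma_n=\sum_{i,j}p_iP_{ij}\,\rho_i\otimes\rho_j.$$

This is a symmetric coupling of $\rho$ with itself. For every $g\in L^2(\rho;\mathbb R^d)$, the finite case gives

$$\int\langle m(z),g(z')\rangle\,d\gamma_n=\mathbb E\langle f_n(Z_n),g(Z)\rangle,$$

$$\Big(\int|z-z'|^2d\gamma_n\Big)^{1/2}\le2\epsilon_n+\frac1L\Big(2\,\mathbb E\langle U-f_n(Z_n),f_n(Z_n)\rangle\Big)^{1/2}.$$

The marginals are fixed, so a subsequence converges weakly to a symmetric coupling $\gamma$. The identity passes to the limit by approximating $m$ and $g$ in $L^2(\rho)$ by bounded continuous maps. The inequality passes to the limit by lower semicontinuity.

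Draw $Z'$ from $\gamma(\cdot\mid Z)$, conditionally independently of $U$. Then $\mathbb E\langle U,g(Z')\rangle=\mathbb E\langle f(Z'),g(Z')\rangle$ for every $g$, and (4) follows. ∎

### 5.3 Proof of Theorem 3.2

**Upper Bound.** Put $F=D^\mu$ and $f=D_L^\mu$, and apply Theorem 3.1 to $\mu$. With inner products in $L^2(\mu_\sigma)$,

$$\langle F,f\rangle=\mathbb E\langle F(Z'),U\rangle=\mathbb E\langle F(Z'),F(Z)\rangle .$$

Thus $\langle F,F-f\rangle=\frac12\mathbb E|F(Z)-F(Z')|^2$. By (4), $\langle f,F-f\rangle\ge\frac12L^2\mathbb E|Z-Z'|^2$. Subtracting gives

$$J_\mu(L)-J_\mu(\infty)=\|F-f\|^2\le\omega_\mu(L).\tag{12}$$

Using (10) twice,

$$\mathcal E=\mathcal J_\mu(D_L^\nu)-J_\mu(\infty)\le J_\mu(L)-J_\mu(\infty)+8M(L+1)W_1(\nu,\mu).$$

Together with (12), this proves the upper bound.

**Lower Bound.** For any self-coupling of $\mu_\sigma$, the Lipschitz bound on $D_L^\nu$ gives

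$$\|F(Z)-F(Z')\|_2\le2\sqrt{\mathcal E}+L\|Z-Z'\|_2 .$$

The square of the right side is at most $8\mathcal E+2L^2\|Z-Z'\|_2^2$. Hence $\omega_\mu(\sqrt2L)\le4\mathcal E$.

**Uniform Decay.** By the lower bound with $\nu=\mu$, it suffices to show that $J_\mu(L,\sigma)\to J_\mu(\infty,\sigma)$ uniformly in $\sigma$. Extend these functions to $\sigma\in[0,\infty]$, where at $\sigma=\infty$ the denoiser sees only $X$. Convergence holds pointwise.

Each $J_\mu(L,\cdot)$ is nondecreasing. Indeed, a denoiser for a larger noise level can be averaged over the additional noise. This preserves its Lipschitz bound and, by Jensen's inequality, does not increase its loss.

The limit is continuous at $0$ because it is at most $d\sigma^2$. It is continuous on $(0,\infty]$ because the law of $(U,X,U/\sigma+G)$ is continuous in total variation, and ball-valued denoisers have squared error at most $4M^2$. Monotone functions that converge pointwise to a continuous function on a compact interval converge uniformly. ∎

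### 5.4 Proof of Theorem 3.3

Moving the input by at most $r$ changes the loss of $D_L^\nu$ by at most $4MLr$. Therefore

$$\mathcal E(\nu,\nu_r;L,\sigma)\le J_\nu(L)-J_{\nu_r}(\infty)+4MLr.\tag{13}$$

For $r=r(L)$, the last term is $4M^2/N$. If $\sigma^2\le M^2/(dN)$, then $J_\nu(L)\le M^2/N$ and we are done.

Otherwise, define

$$\tilde D(y,x)=\mathbb E_\xi D^{\nu_r}(y,x+r\xi).$$

Jensen's inequality gives $\mathcal J_\nu(\tilde D)\le J_{\nu_r}(\infty)$. In $y$, the map $\tilde D$ has Lipschitz constant at most $M^2/\sigma^2\le dN$.

The derivative of the density of $\xi$ in a unit direction is a measure of total mass $k\,\mathbb E|\vartheta_1|\le\sqrt k$, where $\vartheta$ is uniform on the unit sphere. So translating the density of $r\xi$ by $v$ changes it by at most $\sqrt k|v|/r$ in $L^1$. In $x$, the Lipschitz constant of $\tilde D$ is therefore at most $M\sqrt k/r=\sqrt kNL$.

With $A=(d+\sqrt k)N$, we obtain $J_\nu(AL)\le J_{\nu_r}(\infty)$. Insert this in (13) and apply (11). ∎

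### 5.5 Proofs of Theorem 3.4 and Corollary 3.5

We show that a shadowing error can be converted into a decrease of the loss, at a controlled increase of $L$. The first step is a gradient estimate whose constants do not depend on $d$. Below, $\|\cdot\|$ is the supremum norm in space.

**Lemma 5.1.** *Let $h,\tilde h$ be classical solutions on $[0,T]\times\mathbb R^d$, with bounded spatial derivatives, of*

$$\partial_th+\tfrac12\Delta_Yh+b\cdot\nabla h=0\tag{14}$$

*and of the same equation with drift $\tilde b$. Assume $|h|,|\tilde h|\le1$ and $|b|,|\tilde b|\le M$. If $0<\kappa\le\min\{T-t,(8M)^{-2}\}$, then*

$$\|\nabla h_t\|\le2\kappa^{-1/2},$$

$$\|\nabla h_t-\nabla\tilde h_t\|\le2\kappa^{-1/2}\|h_{t+\kappa}-\tilde h_{t+\kappa}\|+4\pi\sup_{t\le s\le t+\kappa}\|b_s-\tilde b_s\|.$$

*Proof.* The heat semigroup $H_s$ satisfies $\partial_eH_sf=s^{-1/2}\mathbb E[f(\cdot+\sqrt sG)\langle e,G\rangle]$. Hence $\|\nabla H_sf\|\le s^{-1/2}\|f\|$. With $t_1=t+\kappa$, Duhamel's formula reads

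$$h_s=H_{t_1-s}h_{t_1}+\int_s^{t_1}H_{r-s}(b_r\cdot\nabla h_r)\,dr.$$

Put $[g]=\sup_{t\le s<t_1}(t_1-s)^{1/2}\|g_s\|$. Since $\int_s^{t_1}(r-s)^{-1/2}(t_1-r)^{-1/2}dr=\pi$, we get

$$[\nabla h]\le1+\pi M\sqrt\kappa\,[\nabla h].$$

As $\pi M\sqrt\kappa<1/2$, this gives $[\nabla h]\le2$, and likewise $[\nabla\tilde h]\le2$.

For $h-\tilde h$, the source term is $b\cdot\nabla(h-\tilde h)+(b-\tilde b)\cdot\nabla\tilde h$. The same calculation gives

$$[\nabla(h-\tilde h)]\le\|h_{t_1}-\tilde h_{t_1}\|+\tfrac12[\nabla(h-\tilde h)]+2\pi\sqrt\kappa\sup_{t\le s\le t_1}\|b_s-\tilde b_s\|.$$

Absorb the middle term and evaluate at $s=t$. ∎

For $0<t<T$, set $j_t(L)=J_\nu(L,t^{-1/2})$ and

$$\kappa_t=\min\Big\{\frac{T-t}2,\frac1{64M^2}\Big\},\qquad R_t=\frac T{\kappa_t}.$$

Since $M^2T\ge1$,

$$2\le R_t\le\frac{64M^2T}{1-t/T}.\tag{15}$$

**Lemma 5.2.** *For every $L\ge1$ and $0<\theta\le1$,*

$$\theta\,\delta(L)-\frac{\theta^2}4\le\frac12\int_0^T\Big[j_t(L)-j_t\big((1+74\theta R_t)L\big)\Big]dt.\tag{16}$$

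*Proof.* Throughout, $x$ ranges over the support of $X$.

**Duality.** The cost in (3) is the increasing limit of the metrics

$$c_n\big((v,x),(v',x')\big)=\min\{1,\ n|v-v'|+L\sqrt T|x-x'|\}.$$

The optimal costs converge to $\delta(L)$: take a weak limit of optimal couplings and use monotone convergence. By Kantorovich–Rubinstein duality, it suffices to prove (16) with $\delta(L)$ replaced by

$$\Gamma=\mathbb E\phi(U+\tau G,X)-\mathbb E\phi(\hat V,X),$$

where $\phi$ is $1$-Lipschitz for some $c_n$. After adding a constant and mollifying in $v$, we may assume that $|\phi|\le1/2$, that $\phi$ has bounded derivatives of all orders in $v$, and that it is $L\sqrt T$-Lipschitz in $x$.

**Smoothing.** Set $D_L^\nu(y,x,t^{-1/2})$ equal to zero for $t\notin[2\epsilon,T]$, and mollify it in $(t,y)$ at scale $\epsilon$. The resulting maps $F_t$ are $L$-Lipschitz and bounded by $M$. The drift $b_t(Y,x)=F_t(Y/t,x)$ is continuous and has bounded derivatives of all orders in $Y$.

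As $\epsilon\to0$, dominated convergence gives

$$\int_0^T\mathcal J_\nu(F_t,t^{-1/2})\,dt\to\int_0^Tj_t(L)\,dt.$$

By (8), the laws of the samplers converge in total variation. It is therefore enough to prove the inequality for the sampler with drift $b$, with $\mathcal J_\nu(F_t,t^{-1/2})$ in place of $j_t(L)$.

**Decreasing the Loss.** For each $x$, let $h_t(Y,x)$ be the expectation of $\phi(\hat Y_T/T,x)$ for this sampler, started from $Y$ at time $t$. Then $h$ solves (14), $|h|\le1/2$, and $\mathbb Eh_0(0,X)=\mathbb E\phi(\hat V,X)$. The function $\psi=\log(1+\theta h)$ solves

$$\partial_t\psi+\tfrac12\Delta_Y\psi+b\cdot\nabla\psi+\tfrac12|\nabla\psi|^2=0 .$$

Put $e_t(y,x)=(\nabla\psi_t)(ty,x)$. Adding $e_t$ to the denoiser is Doob's transform of the sampler.

Apply Itô's formula along $Y_t=tU+B_t$, where $B$ is independent of $(U,X)\sim\nu$. Since $Y_t/t$ is $U$ plus Gaussian noise of level $t^{-1/2}$,

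$$\begin{aligned}\mathbb E\psi_T(Y_T,X)-\mathbb E\psi_0(0,X)&=\int_0^T\mathbb E\Big[\langle U-b_t,\nabla\psi_t\rangle-\tfrac12|\nabla\psi_t|^2\Big]dt\\&=\frac12\int_0^T\Big[\mathcal J_\nu(F_t,t^{-1/2})-\mathcal J_\nu(F_t+e_t,t^{-1/2})\Big]dt.\end{aligned}\tag{17}$$

We have $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$. Hence the left side is at least $\theta\Gamma-\theta^2/4$.

**The Lipschitz Cost.** Fix $t$ and write $\kappa=\kappa_t$ and $R=R_t$. Put

$$\bar h(y,x)=h_t(ty,x),\qquad g(y,x)=(\nabla h_t)(ty,x).$$

Since $t+2\kappa\le T$, Lemma 5.1 bounds both $\nabla h_t$ and $\nabla h_{t+\kappa}$ by $2\kappa^{-1/2}$.

The drifts for inputs $x$ and $x'$ differ by at most $L|x-x'|$. By (8), their path laws differ by at most $\frac12L\sqrt T|x-x'|$ in total variation. Together with the bounds on $\phi$, this shows that every $h_s$ is $2L\sqrt T$-Lipschitz in $x$. Consequently,

$$\|g\|\,\mathrm{Lip}(\bar h)\le2\kappa^{-1/2}\big(2T\kappa^{-1/2}+2L\sqrt T\big)\le8LR .$$

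Now apply the second estimate of Lemma 5.1 twice. First compare $h$ with its translate in $Y$, using that $b_s$ is $L/t$-Lipschitz in $Y$ for $s\ge t$. Then compare two inputs. This gives

$$\mathrm{Lip}_y(g)\le t\Big(\frac4\kappa+\frac{4\pi L}t\Big)\le4R+4\pi L,\qquad \mathrm{Lip}_x(g)\le4L\sqrt R+4\pi L.$$

As $L\ge1$ and $R\ge2$, we get $\mathrm{Lip}(g)\le21LR$.

Finally, $e_t=\theta g/(1+\theta\bar h)$ and $1+\theta\bar h\ge1/2$, so

$$\mathrm{Lip}(e_t)\le2\theta\,\mathrm{Lip}(g)+4\theta^2\|g\|\,\mathrm{Lip}(\bar h)\le74\theta LR.$$

By Kirszbraun's theorem, $F_t+e_t$ is a competitor at Lipschitz level $(1+74\theta R)L$. Its loss is thus at least $j_t((1+74\theta R)L)$. Insert this in (17). ∎

**Proof of Theorem 3.4(i).** If $\delta(L)>0$, take $\theta=\delta(L)$ in (16). In all cases we obtain

$$\delta(L)^2\le\frac23\int_0^T\big[j_t(L)-j_t(75R_tL)\big]dt.\tag{18}$$

Let $m(t)=\mathbb E|U-\mathbb E[U\mid U+t^{-1/2}G]|^2$. This function is nonincreasing, and the I-MMSE identity [17] states that $\int_0^Tm(t)\,dt=2I_\tau$. The denoiser that attains $m(t)$ ignores $x$ and is $M^2t$-Lipschitz. Hence $j_t(M^2T)\le m(t)$.

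By (11), (18) and Tonelli's theorem,

$$\int_{M^2T}^\infty\delta(L)^2\frac{dL}L\le\frac23\int_0^Tm(t)\log(75R_t)\,dt.$$

The factor $\log(75R_t)$ is nondecreasing. By (15), its mean over $[0,T]$ is at most $1+\log(4800M^2T)$. Chebyshev's integral inequality for oppositely ordered functions therefore bounds the right side by

$$\tfrac43I_\tau\big(1+\log4800+2\log(M/\tau)\big)\le I_\tau\big(13+3\log(M/\tau)\big).$$

Since $\delta\le1$, the range $1\le L\le M^2T$ contributes at most $2\log(M/\tau)$. ∎

**Proof of Theorem 3.4(ii).** By (10) and (12), $j_t(L/2)-j_t(L)\le\varepsilon M^2$. Convexity of $j_t$ then gives, for $s\ge0$,

$$j_t(L)-j_t((1+s)L)\le M^2\min\{1,2s\varepsilon\}.$$

Take $\theta=\varepsilon$ in (16), use (15), and put $\beta=9472M^2T\varepsilon^2\ge\varepsilon^2$. Then

$$\varepsilon\delta(L)-\frac{\varepsilon^2}4\le\frac{M^2T}2\int_0^1\min\Big\{1,\frac\beta s\Big\}ds\le M^2T\beta\log\frac e\varepsilon .$$

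Divide by $\varepsilon$. ∎

**Proof of Corollary 3.5.** Take an optimal coupling in (3), and let $c$ be its random cost. Since $\tau\le M$ and $L\ge1$,

$$|X-X'|\le2Mc,\qquad|\hat U-D_L^\nu(U'+\tau G',X',\tau)|\le2Mc .$$

Hence $W_1(\mathrm{Law}(\hat U,X),\nu)\le4M\delta(L)+J_\nu(L,\tau)^{1/2}$.

Let $\Pi$ be the orthogonal projection onto the covariance eigenvectors with $\lambda_j>\tau^2$. The $1$-Lipschitz denoiser $y\mapsto\mathbb EU+\Pi(y-\mathbb EU)$ has loss $\sum_j\min\{\lambda_j,\tau^2\}$. The triangle inequality completes the proof. ∎

### 5.6 Proof of Proposition 3.6

The first inequality is immediate from (3). For the second, put $K=a^2/\tau^2>64$ and $\beta_j=\min\{1,L\ell_j/a\}$. On $\mathbb R^n\times\operatorname{supp}X$, define

$$F_j(y,x,\sigma)=a\Big[(1-\beta_j)\tanh\frac{ay_j}{\sigma^2}+\beta_j\operatorname{sign}x_j\Big].$$

**Identifying the Denoiser.** The map $F$ is bounded by $M$ and is $L$-Lipschitz in $x$. We claim that it minimizes the loss among all maps that are $L$-Lipschitz in $x$.

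Condition on the noisy output $y$ and on all signs except $s_j$. The conditional mean of $s_j$ is $m=\tanh(ay_j/\sigma^2)$. The $j$-th coordinate of any competitor has the form $c+\gamma s_j$ with $|\gamma|\le L\ell_j$. Its conditional loss is

$$(a-\gamma)^2(1-m^2)+\big((a-\gamma)m-c\big)^2 .$$

This is smallest at $\gamma=a\beta_j$ and $c=(a-\gamma)m$, which proves the claim.

For $\sigma\ge\tau$, the map $F$ is $K$-Lipschitz in $y$. Thus $\frac L{L+K}F$ is jointly $L$-Lipschitz. Applying (9) to the class constrained only in $x$ gives

$$\int|D_L^\nu-F|^2d\nu_\sigma\le\mathcal J_\nu\Big(\frac L{L+K}F\Big)-\mathcal J_\nu(F)\le\frac{4M^2K}{L_0}.$$

Let $P_U,P_F,P_D$ be the joint laws of the input and the path in (2), with drifts $U$, $F$ and $D_L^\nu$. Any two of these drifts differ by at most $2M$, so $\mathbb E_{P_U}(dP_F/dP_U)^2\le e^{4M^2T}$. By (8) and Cauchy–Schwarz,

$$\mathrm{KL}(P_F\|P_D)\le\frac T2e^{2M^2T}\Big(\frac{16M^4K}{L_0}\Big)^{1/2}.$$

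This tends to zero as $L_0\to\infty$, uniformly in $L\ge L_0$. It therefore suffices to prove the lower bound $0.065>1/16$ for the sampler driven by $F$.

**A Partly Resolved Bit.** Choose $j$ with $L_0q^{j-1}\le L\le L_0q^j$. Then $\beta:=\beta_j\in[2/\sqrt K,1/4]$. Under $P_F$, the process $\zeta_r=as_j(\hat Y_{r/a^2})_j$ solves

$$d\zeta_r=\big[(1-\beta)\tanh\zeta_r+\beta\big]dr+dB'_r,\qquad\zeta_0=0,$$

for a standard Brownian motion $B'$.

Consider the set $A=\{v:|v_j|\le a-2\tau\}$. With $\Phi$ the standard normal distribution function,

$$\mathbb P(U+\tau G\in A)\le\Phi(-2)<0.023 .$$

For the sampler, $\hat V\in A$ is equivalent to $|\zeta_K|\le K-2\sqrt K$. We bound the two tails of $\zeta_K$.

The drift is at least $-1+2\beta$, so $\zeta_K\ge-K+4\sqrt K+B'_K$. Hence

$$\mathbb P(\zeta_K<-K+2\sqrt K)\le\Phi(-2).$$

For the other tail, use the scale density $w(v)=(\cosh v)^{-2(1-\beta)}e^{-2\beta v}$. It satisfies

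$$e^{-2v}\le w(v)\le4e^{-2v}\quad(v\ge0),\qquad w(v)\le4e^{-|v|}\quad(v\le0).$$

The function $\chi(v)=\int_v^\infty w\big/\int_{\mathbb R}w$ is decreasing, with $\chi(0)\ge1/9$ and $\chi(48)\le4e^{-96}$. By Itô's formula, $\chi(\zeta_r)$ is a bounded martingale. Therefore

$$\mathbb P(\zeta_K\le48)\ge\tfrac19-4e^{-96}.$$

Since $K-2\sqrt K>48$, these estimates give

$$P_F(\hat V\in A)-\mathbb P(U+\tau G\in A)\ge\tfrac19-4e^{-96}-2\Phi(-2)>0.065 .$$

The integral in (6) is thus at least $n\log q/256$. If $n\le M/\tau$ and $M/\tau\ge8^4$, then $q\ge(M/\tau)^{1/4}$, which proves the last assertion. ∎
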